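# Re-weighting finite mixtures without a first step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The components of a nonparametric mixture of $K$ distributions can be estimated from three repeated measurements by re-weighting the data with estimated weights. We show that known weights suffice, if they are attached to groups of $K$ units. No informative, bounded and exactly unbiased estimating function for a component mean exists with fewer units or fewer measurements. With $K$ units and three measurements, our weights generate all such functions, up to terms of mean zero. For bounded linear functionals, the weights yield randomized confidence sets whose coverage is exactly nominal in finite samples, with no rank condition. Under the usual regularity conditions, and when the component values are distinct, one such set is asymptotically equivalent to the two-step Wald intervals. When heterogeneity is not finite, determinant weights define non-negative $K$-point approximations to the distribution of a latent mean. These converge for every bounded functional if and only if a completeness condition holds.

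**Keywords:** alternating weights, exact inference, finite mixture, repeated measurements, sign test.

## 1. Introduction

Finite mixtures describe populations made up of groups whose membership is not recorded. When each unit is measured several times, the distributions within groups can be learned without a parametric form. Three conditionally independent measurements are enough if the $K$ components are linearly independent (Allman, Matias, and Rhodes 2009). Earlier results in this direction include Hall and Zhou (2003) and Hu (2008).

Bonhomme, Jochmans, and Robin (2016a), henceforth BJR, showed that every linear functional of a component is a weighted average of the data. The weight on one measurement is a function of two others, and it depends on the unknown components. BJR estimate it in a first step, by whitening and joint diagonalization. Their inference, like that of Bonhomme, Jochmans, and Robin (2016b) for more general models, is asymptotic and needs a rank condition.

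Less is known in finite samples. Error bounds for spectral estimators involve unknown singular values (Anandkumar et al. 2014), and normal approximations can be poor when components are close (Feller et al. 2016). Valid sets can be obtained by universal inference (Wasserman, Ramdas, and Balakrishnan 2020) or, for binomial mixtures, by test inversion (Basu, Brill, and Yekutieli 2023), but they are in general conservative. We know of no informative confidence set with exact coverage for a component of a nonparametric mixture.

This paper asks whether the weights need to be estimated at all. They do not, and the simplest case shows why. Take $K$ units from a mixture of continuous distributions. Rank them by their first measurement and again by their second, and record the sign of the permutation that links the two rankings. If two of the units belong to the same group, this sign is a fair coin. Used as a weight, it therefore cancels every configuration except those with one unit from each group. Now multiply it by the signs of the $K$ third measurements minus a number $m$. The product is again a fair coin whenever $m$ is the median of some component. This is a sign test for a distribution from which no labelled observation is available.

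We develop this idea in three directions.

First, we show that the construction is forced. A test of a component mean can have exactly constant size and non-constant power only if it uses at least $K$ units and three measurements. At these minimal sizes, its power function is generated by a weight that is antisymmetric in the same way as the sign above.

Second, we show that nothing is lost asymptotically. Suppose that the regularity conditions of BJR hold, and that the components have distinct values of a bounded functional. Then a known weight on $2K$ units gives an estimator that differs from theirs by $O_P(1/N)$ in a sample of $N$ units. It also gives a randomized confidence set that agrees with their Wald intervals in the limit. The coverage of this set is exact for every $K$-component mixture, whether or not those conditions hold.

Third, we determine what the weights recover when the mixture is not finite. For determinant weights, the population estimating equation has only real roots as long as it is non-degenerate. These roots carry non-negative masses, and they interlace as $K$ increases. The resulting measures converge to the latent distribution, for all bounded functionals, precisely under a completeness condition of the kind used by Hu and Schennach (2008).

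Several ingredients are borrowed. The population determinantal equation for latent classes goes back to Lazarsfeld and to Anderson (1954), and Lindsay (1989) connects moment determinants in parametric mixtures to quadrature. Unbiased estimators of determinants and other polynomial constraints appear in Kong (2020) and Sturma, Drton, and Leung (2024). McCormack (2025) studies minimal sample sizes for unbiased multinomial tests through polynomial power functions, a viewpoint that we also adopt. The algebra in our converse is classical invariant theory (Weyl 1939). For non-finite mixtures we use stable polynomials as in Borcea and Brändén (2008) and Marcus, Spielman, and Srivastava (2015), and a calculation familiar from volume sampling (Kulesza and Taskar 2012; Belhadji, Bardenet, and Chainais 2020).

Section 2 introduces the weights and gives the converse. Section 3 covers exact inference, large-sample theory and non-finite mixtures. Section 4 works through an example. The longer proofs are in the Appendix.

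## 2. Identification

We observe $N$ independent units. Each has an unobserved label, equal to $k$ with probability $\omega_k>0$. Given the label, its $M$ real-valued measurements are independent draws from $F_k$. The measurements on a unit thus have distribution

$$\sum_{k=1}^K\omega_k\,F_k^{\otimes M}.\tag{2.1}$$

The number $K\ge2$ is known until Section 3.3. The $F_k$ are arbitrary and may be linearly dependent or equal. Except in Theorem 2 we assume $M\geq3$, and we write $x_n,y_n,z_n$ for the first three measurements on unit $n$. We abbreviate $\int f\,d\nu$ to $\nu f$. The parameters of interest are

$$\theta_k\equiv F_k\varphi,\qquad k=1,\dots,K,$$

for a chosen measurable function $\varphi:\mathbb R\to[0,1]$.

Call a bounded measurable function $w(x_1,\dots,x_K;y_1,\dots,y_K)$ an *alternating weight* if it changes sign when two of the $x_i$ are exchanged, and also when two of the $y_i$ are exchanged. Two examples are

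$$w_{\rm sgn}\equiv\prod_{i<j}\operatorname{sgn}\{(x_j-x_i)(y_j-y_i)\},\qquad w_\chi\equiv\det\big[\chi(x_i)'\chi(y_j)\big]_{i,j\le K}.$$

Here and below, $\chi=(\chi_1,\chi_2,\dots)'$ is a finite or infinite vector of measurable functions with Euclidean norm $\|\chi(x)\|\le1$. Both weights are bounded by one, the second by Hadamard's inequality. A measure written as an argument of $w$ means that the argument is integrated against it. Let $F=(F_1,\dots,F_K)$.

**Theorem 1 (re-weighting).** *Let $w$ be an alternating weight, evaluated on units $1,\dots,K$. Let $(z_1^*,\dots,z_K^*)$ consist of one independent draw from each component, in random order. Then, for every bounded measurable $h$,*

$$\mathbb E[w\,h(z_1,\dots,z_K)]=c\;\mathbb E[h(z_1^*,\dots,z_K^*)],\qquad c\equiv\mathbb E[w]=K!\,\omega_1\cdots\omega_K\,w(F;F).$$

To prove this, condition on the $K$ labels. Then $w$ and $h$ are independent. If units $i$ and $j$ have the same label, exchanging $x_i$ and $x_j$ preserves the conditional distribution and reverses the sign of $w$, so $w$ has conditional mean zero. Otherwise the labels are a permutation of $1,\dots,K$. Each permutation has probability $\omega_1\cdots\omega_K$. Undoing it in both the $x_i$ and the $y_i$ leaves $w$ unchanged, so the conditional mean is $w(F;F)$. Summing over permutations completes the proof.

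The unknown weights of BJR are thus replaced by a known weight and a single unknown constant. To recover the parameters, define

$$p(t)\equiv\mathbb E\Big[w\prod_{i\le K}\{t-\varphi(z_i)\}\Big],\tag{2.2}$$

$$q(t)\equiv K\,\mathbb E\Big[w(x_1,\dots,x_K;y_1,\dots,y_{K-1},y_{K+1})\prod_{i<K}\{t-\varphi(z_i)\}\Big].\tag{2.3}$$

In (2.3) the last argument of $w$ is taken from an additional unit.

**Corollary 1 (component values and mixing proportions).** *For every mixture (2.1),*

$$p(t)=c\prod_{k}(t-\theta_k),\qquad q(t)=c\sum_k\omega_k\prod_{l\ne k}(t-\theta_l).$$

The first formula is a case of Theorem 1. For the second, the same conditioning shows that only configurations with distinct labels on units $1,\dots,K$, and equal labels on units $K$ and $K+1$, contribute. For a common label $k$ these have total probability $(K-1)!\,\omega_k\prod_l\omega_l$.

When $c\neq0$, the $\theta_k$ are therefore the roots of $p$. If they are distinct, the $\omega_k$ are the residues of $q/p$, and Theorem 1 gives the components themselves:

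$$F_kf=\frac{K}{p'(\theta_k)}\,\mathbb E\Big[w\,f(z_K)\prod_{i<K}\{\theta_k-\varphi(z_i)\}\Big]\qquad\text{for bounded }f.$$

Whether $c\ne0$ is easily settled. Let $B\equiv(F_1\chi,\dots,F_K\chi)$. Then $w_\chi(F;F)=\det(B'B)$, which is positive exactly under the rank condition of BJR. One can choose $\chi$ so that $\chi(x)'\chi(y)=e^{-(x-y)^2}$. This kernel is strictly positive definite on finite signed measures, so this one weight has $c>0$ for *all* linearly independent components. For $w_{\rm sgn}$ and $K=2$, the constant $c$ is Kendall's tau between two measurements.

Corollary 1 supplies an estimating function whose mean is exactly zero at each $\theta_k$, whatever the mixture. The next result shows that there is no smaller one, and essentially no other of the same size.

**Theorem 2 (necessity and uniqueness).** *Let $\varphi$ take values both above and below $t$. Let $T$ be a bounded function of $M\ge1$ measurements on each of $N$ units. Suppose that $\mathbb E[T]=0$ under every mixture (2.1) for which $t\in\{\theta_1,\dots,\theta_K\}$.*

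*(i) If $N<K$ or $M\le2$, then $\mathbb E[T]=0$ under every mixture (2.1).*

*(ii) If $N=K$ and $M=3$, there is an alternating weight $w$ such that, under every mixture (2.1),*

$$\mathbb E[T]=\mathbb E\Big[w\prod_{i\le K}\{t-\varphi(z_i)\}\Big].$$

Take $T$ to be the rejection probability of a test minus $\alpha$. Part (i) then says that a test with null rejection probability exactly $\alpha$ has no power if it uses fewer than $K$ units, however many measurements each one has. Part (ii) shows that the minimal exact tests have no power against linearly dependent components, because $w(F;F)=0$ for these. The theorem does not restrict conservative tests.

## 3. Inference

### 3.1. Exact confidence sets

Let $|w|\le1$. Split the sample into $J=\lfloor N/K\rfloor$ disjoint groups of $K$ units, and let $H_j(t)$ be the value of $w\prod_i\{t-\varphi(z_i)\}$ on group $j$. Draw independent uniform variables $u_j$ on $[-1,1]$. Set $\eta_j(t)=1$ if $u_j\le H_j(t)$, and $\eta_j(t)=-1$ otherwise.

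Let $\mathcal C$ collect the $t\in[0,1]$ that are not rejected by the two-sided sign test based on $\sum_j\eta_j(t)$. The test is randomized at its critical value so that its size is exactly $\alpha$.

**Proposition 1 (exact coverage).** *For every $N\ge K$, every mixture (2.1) and every $k$,*

$$\Pr(\theta_k\in\mathcal C)=1-\alpha.$$

*If $c\ne0$, each fixed $t\notin\{\theta_1,\dots,\theta_K\}$ is excluded with probability tending to one.*

Indeed, the $\eta_j(t)$ are independent signs with mean $p(t)$, so the claim follows from Corollary 1. The set covers each component value but does not attach labels to its pieces.

Quantiles are handled by taking $\varphi(z)=1\{z\le m\}$, fixing $t$, and inverting the test in $m$. For medians of continuous components the $u_j$ are not needed, because

$$w_{\rm sgn}\prod_{i\le K}\operatorname{sgn}(z_i-m)\tag{3.1}$$

is already a sign, with mean $c\prod_k\{1-2F_k(m)\}$.

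The argument for exactness works conditionally on the labels. The labels may therefore be fixed or dependent. Each group of $K$ units may even come from a stratum with its own mixture, provided that every stratum has a component with the hypothesized value. With $K$ units per stratum, no first step could estimate such stratum-specific weights consistently. Alternating weights eliminate them instead, in the spirit of functional differencing (Bonhomme 2012).

### 3.2. Large-sample theory

We now recover the precision of the two-step estimator. Let $\chi$ have finitely many entries, and put

$$A\equiv\mathbb E[\chi(x_1)\chi(y_1)'],\qquad A_\varphi\equiv\mathbb E[\chi(x_1)\chi(y_1)'\varphi(z_1)].$$

Their sample analogs $\widehat A$ and $\widehat A_\varphi$ average over units and over ordered triples of distinct measurements. The estimator of BJR is

$$\widehat\theta_k=\widehat v_k'\widehat A_\varphi\widehat v_k,$$

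where $\widehat v_k$ comes from their first step and satisfies $\widehat v_k'\widehat A\widehat v_k=1$. When $B$ has rank $K$, its population counterpart is $v_k=\omega_k^{-1/2}B(B'B)^{-1}e_k$, with $e_k$ the $k$th unit vector. The population weight is

$$\tau_k(x,y)=g_k(x)g_k(y)/\omega_k,\qquad (g_1,\dots,g_K)'\equiv(B'B)^{-1}B'\chi.$$

Let $\zeta_{nk}$ be the average of $\tau_k(x,y)\{\varphi(z)-\theta_k\}$ over the ordered triples $(x,y,z)$ of distinct measurements on unit $n$. Write $\mathscr V_k\equiv\mathbb E[\zeta_{nk}^2]$.

**Assumption 1 (regularity).** *The matrix $B$ has rank $K$, the values satisfy $\theta_1<\dots<\theta_K$, and every $\mathscr V_k$ is positive.*

**Assumption 2 (first step).** *The non-zero eigenvalues of $A$ are simple.*

Assumption 2 serves only to invoke one result of BJR (Section 3.2). With bounded $\chi$, rank $K$ and simple eigenvalues, they show that $\widehat v_k-v_k=O_P(N^{-1/2})$, up to sign and labelling.

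Consider the following known weight on $2K$ units:

$$w^\circ\equiv\det\big[\chi(x_i)'\chi(x_{K+j})\big]_{i,j\le K}\;\det\big[\chi(y_i)'\chi(y_{K+j})\big]_{i,j\le K}.$$

It is alternating in the first $K$ units for any values of the last $K$, and conversely. Let $\widetilde p(t)$ be the average of $w^\circ\prod_{i\le K}\{t-\varphi(z_i)\}$ over all ordered choices of $2K$ distinct units, and of three distinct measurements within each. By Theorem 1, $\mathbb E[\widetilde p(\theta_k)]=0$ for every mixture. Let $\widetilde\theta_1\le\dots\le\widetilde\theta_K$ be the real parts of the roots of $\widetilde p$.

**Theorem 3 (equivalence of estimators).** *Under Assumption 1,*

$$\widetilde\theta_k-\theta_k=\frac1N\sum_{n=1}^N\zeta_{nk}+O_P(1/N).$$

*If Assumption 2 also holds, then $\widehat\theta_k-\widetilde\theta_k=O_P(1/N)$ after relabelling.*

In particular, the asymptotic variance in Theorem 2 of BJR reduces to $\mathscr V_k$. To first order, their estimator solves an exactly unbiased equation that involves neither whitening nor diagonalization.

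To turn this into an exact confidence set we convert bounded mean-zero variables into fair signs without wasting information. The device combines random rounding (Schlag 2008) with level crossings (Knight 1962), and we claim no novelty for it. Ming et al. (2026) and Zhu and Duchi (2026) give related finite-sample procedures for means.

Given $\xi_1,\dots,\xi_J$ with $|\xi_j|\le\varepsilon$, set $L=\lceil1/\varepsilon\rceil$ and $\delta=L^{-1/2}$. Form $L$ consecutive runs. Each run starts from zero and adds unused terms in order. It stops as soon as its sum is at least $\delta-\varepsilon$ in absolute value, or when no terms remain. Runs may be empty. The run sums $Y_1,\dots,Y_L$ lie in $[-\delta,\delta]$. Given the $\xi_j$, draw independent signs with means $Y_l/\delta$, and let $S$ be their sum.

**Lemma 1 (fair signs).** *Let the $\xi_j$ be independent and identically distributed, and put $\mu=J\,\mathbb E[\xi_1]$.*

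*(i) If $\mu=0$, then $S$ is distributed as a sum of $L$ independent fair signs.*

*(ii) Consider a triangular array with $\varepsilon\to0$ and $J\,\mathbb E[\xi_1^2]\to1$. If $\mu$ is bounded, then $\delta S=\sum_j\xi_j+o_P(1)$. If $|\mu|\to\infty$, then $\delta|S|\to\infty$ in probability.*

We apply the lemma as follows. Split the sample into batches of $\ell=\max\{2K,\lfloor N^{1/5}\rfloor\}$ units, and let $U_j(t)$ be $\widetilde p(t)$ computed on batch $j$. Set aside $\ell^2$ batches. Let $s(t)^2$ be the larger of $\ell^{-2}$ and the average of $U_j(t)^2$ over these. On the remaining $J=\lfloor N/\ell\rfloor-\ell^2$ batches take

$$\xi_j=\frac{U_j(t)}{s(t)\sqrt J},\qquad\varepsilon=\frac{\ell}{\sqrt J}.$$

Let $\mathcal C^*$ collect the $t\in[0,1]$ that are not rejected by the two-sided sign test of exact size $\alpha$ based on $S$. For the finitely many $N$ with $J<1$, put $\mathcal C^*=\mathcal C$.

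Finally, let $\mathcal W$ be the union of the $K$ Wald intervals of level $1-\alpha$ around the $\widehat\theta_k$, computed with any consistent variance estimators.

**Theorem 4 (exactness without asymptotic loss).**

*(i) For every $N\ge K$, every mixture (2.1) and every $k$, we have $\Pr(\theta_k\in\mathcal C^*)=1-\alpha$.*

*(ii) Under Assumptions 1 and 2,*

$$\sup_{t\in[0,1]}\Pr\big(t\text{ belongs to exactly one of }\mathcal C^*\text{ and }\mathcal W\big)\to0 .$$

Part (i) needs neither assumption. The batch sizes were chosen to simplify the proof and have not been tuned for moderate samples.

### 3.3. Extension to unrestricted heterogeneity

We now drop the finite-mixture assumption. Each unit independently draws a probability distribution $P$ from an arbitrary law $G$, and its measurements are independent draws from $P$. Let $\theta\equiv P\varphi$, which is now a random variable.

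The integer $K\geq1$ becomes a choice of the analyst. Write $p_K$ and $q_K$ for (2.2) and (2.3) with the weight $w_\chi$, where $\chi$ may be infinite. Let $\mathcal L$ be the closed linear span in $L^2(G)$ of the functions $P\mapsto P\chi_i$, and suppose that $r\equiv\dim\mathcal L\geq 1$. It may be infinite.

**Theorem 5 (unrestricted heterogeneity).** *For every integer $K\le r$ the following hold.*

*(i) The polynomial $p_K$ has degree $K$. Its roots are real and lie between the essential infimum and the essential supremum of $\theta$. If $K<r$, they weakly interlace the roots of $p_{K+1}$.*

*(ii) There is a non-negative measure $\mu_K$ on these roots, of total mass at most one, such that*

$$\frac{q_K(t)}{p_K(t)}=\int\frac{d\mu_K(u)}{t-u}.$$

*(iii) For each $t>1$, this ratio is non-decreasing in $K$ and is at most $\mathbb E[(t-\theta)^{-1}]$.*

*Moreover, as $K\uparrow r$, the measures $\mu_K$ converge weakly to the distribution of $\theta$ for every $\varphi$ if and only if $\mathcal L=L^2(G)$. When $r$ is finite, the limit is understood to be $\mu_r$.*

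Since $\eta_j(t)$ still has mean $p_K(t)$, the set $\mathcal C$ covers each root of $p_K$ with probability exactly $1-\alpha$, for every $G$. The theorem says what these roots mean. Some units have a latent mean at least as large as the largest root, and some have one at most as large as the smallest.

Suppose, for instance, that the truth is a mixture of $K_0>K$ components whose matrix $B$ has rank $K_0$, with values $\theta_1\le\dots\le\theta_{K_0}$. Repeated interlacing places the $k$th root of $p_K$ in $[\theta_k,\theta_{k+K_0-K}]$. Choosing too few components thus yields bounds on the true values.

For the kernel $e^{-(x-y)^2}$, the condition $\mathcal L=L^2(G)$ says that $\mathbb E[f(P)\mid x_1]=0$ implies $f=0$ for all $f\in L^2(G)$. This is completeness, and for finite mixtures it is linear independence. Under it, one explicit sequence of three-measurement moments recovers the distribution of $\theta$, whether that is discrete or continuous. This convergence is a population statement. We do not study estimation with $K$ growing in $N$.

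## 4. An example

The simulation design of BJR has $F_1=\mathcal N(0,1)$, $F_2=\mathcal N(3,1)$, $\omega=(.3,.7)$, $N=500$ and $M=3$. The behaviour of the median test can be calculated directly. With $\Phi$ the standard normal distribution function,

$$c=2(.3)(.7)\{2\Phi(3/\sqrt2)-1\}^2\approx.392,$$

and the sign (3.1) has mean $c\{1-2\Phi(m)\}\{1-2\Phi(m-3)\}$.

There are 250 pairs of units. At the 5% level, the test reaches power one half when this mean is about $1.96/\sqrt{250}\approx.124$ in absolute value. That happens at a distance of about $.4$ from either median.

BJR report a standard deviation of $.0284$ for their estimator of $F_1(0)$. By the delta method, this corresponds to a Wald half-width of about $.14$ for the first median. The elementary test is thus roughly three times less precise in this design. In exchange it needs no tuning, and it remains exact as the two components merge. Its precision deteriorates with $K$, since $c\le K!/K^K$. For linear functionals such as $F_k(m)$, Theorem 4 shows that this loss comes from the elementary construction and is not an asymptotic price of exactness.

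## Appendix

### A.1. Proof of Theorem 2

Put $\psi=t-\varphi$, and choose points $u,v$ with $\psi(u)<0<\psi(v)$. We may average $T$ over permutations of the units, and of the measurements within each unit, without changing its mean. For finite signed measures define

$$\Gamma(\nu_1,\dots,\nu_N)\equiv\int T\,d\nu_1^{\otimes M}\cdots d\nu_N^{\otimes M}.$$

Then $\Gamma$ is symmetric and

$$\mathbb E[T]=\sum_{k_1,\dots,k_N}\omega_{k_1}\cdots\omega_{k_N}\Gamma(F_{k_1},\dots,F_{k_N}).$$

If some $F_k\psi=0$, this homogeneous polynomial in $\omega$ vanishes on the open simplex, so all its coefficients vanish. A suitable mixture of the point masses $\delta_u$ and $\delta_v$ integrates $\psi$ to zero. It can serve as a component that does not appear among the arguments of $\Gamma$. Hence, for probability measures $P_i$:

- (a) $\Gamma(P_1,\dots,P_N)=0$ if fewer than $K$ of the $P_i$ are distinct;
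- (b) $\Gamma(P_1,\dots,P_N)=0$ if $N=K$ and some $P_i\psi=0$.

Statement (a) proves part (i) when $N<K$.

*Two measurements.* The case $M=1$ is contained in the case $M=2$. Fix a mixture. Consider all mixtures whose components are convex combinations of its components and of $\delta_u,\delta_v$. On this family, $\mathbb E[T]$ is a polynomial in the mixing proportions and the combination coefficients. It suffices to show that it vanishes on a non-empty open set of these parameters.

Choose an interior point at which $F_1\psi=0\ne F_2\psi$. For nearby points put

$$\bar\omega=\omega_1+\omega_2,\qquad\bar F=\frac{\omega_1F_1+\omega_2F_2}{\bar\omega},\qquad\Delta=\frac{\sqrt{\omega_1\omega_2}}{\bar\omega}(F_1-F_2).$$

For every $\lambda>0$,

$$\frac{\bar\omega}{1+\lambda^2}(\bar F+\lambda\Delta)^{\otimes2}+\frac{\bar\omega\lambda^2}{1+\lambda^2}(\bar F-\Delta/\lambda)^{\otimes2}=\bar\omega\,(\bar F^{\otimes2}+\Delta^{\otimes2}).$$

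The value $\lambda=\sqrt{\omega_2/\omega_1}$ returns the original two components and proportions. Now take $\lambda=-\bar F\psi/\Delta\psi$. This is continuous near the chosen point and equals $\sqrt{\omega_2/\omega_1}$ there. In a neighbourhood, the two new components are therefore probability measures, and the first integrates $\psi$ to zero. The distribution of the data is unchanged, so $\mathbb E[T]=0$ on that neighbourhood. This proves (i).

For part (ii), let $N=K$ and $M=3$.

*Step 1: signed measures.* For each $\nu$ there is a measure $\rho(\nu)\ge|\nu|$ with $\rho(\nu)\psi=0$, obtained by adding mass at $u$ or $v$ to $|\nu|$. Replace each $\nu_i$ by $\nu_i+s\rho(\nu_i)$. This preserves the relations $\nu_i=\nu_j$ and $\nu_i\psi=0$, and it gives non-negative measures for $s\ge1$. Since $\Gamma$ is homogeneous in each argument and polynomial in $s$, (a) and (b) extend to all signed measures.

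*Step 2: division.* Let $\nu_0=\delta_v/\psi(v)$. Suppose that a bounded symmetric kernel $f$ satisfies $f(\nu,\nu,\nu)=0$ whenever $\nu\psi=0$. Expanding this identity at $\nu-(\nu\psi)\nu_0$ gives

$$f(\nu,\nu,\nu)=(\nu\psi)\big\{3f(\nu,\nu,\nu_0)-3(\nu\psi)f(\nu,\nu_0,\nu_0)+(\nu\psi)^2f(\nu_0,\nu_0,\nu_0)\big\}.$$

The term in braces is the integral against $\nu^{\otimes2}$ of a bounded symmetric kernel.

Apply this to one unit at a time. Each quotient still vanishes when the next argument integrates $\psi$ to zero. To see this, shift the earlier arguments by $s\nu_0$ and let $s\to0$. We obtain

$$\Gamma(\nu_1,\dots,\nu_K)=Q(\nu_1,\dots,\nu_K)\prod_i\nu_i\psi,\qquad Q=f^*(\nu_1,\nu_1;\dots;\nu_K,\nu_K),$$

where $f^*(x_1,y_1;\dots;x_K,y_K)$ is bounded and symmetric within each pair. Shifting all arguments in the same way shows that $Q$ is symmetric and vanishes when two arguments coincide.

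*Step 3: invariance.* At a point where the first two arguments of $Q$ coincide, its derivatives in these two arguments are equal, by symmetry. They also sum to zero, because $Q$ vanishes at all such points. So both are zero. As $Q$ is quadratic in its first argument,

$$Q(\nu_1+s\nu_2,\nu_2,\dots)=Q(\nu_1,\nu_2,\dots).$$

Multiplying one argument by $s$ multiplies $Q$ by $s^2$. These operations generate all invertible matrices. By continuity, $Q(\nu C)=\det(C)^2Q(\nu)$ for every $K\times K$ matrix $C$, where $\nu=(\nu_1,\dots,\nu_K)$.

*Step 4: the weight.* Let $C$ and $D$ have columns $C_i$ and $D_i$. For $E\subseteq\{1,\dots,K\}$, let $[C,D]_E$ have columns $C_i$ for $i\in E$ and $D_i$ otherwise. Then

$$f^*(\nu C_1,\nu D_1;\dots;\nu C_K,\nu D_K)=Q(\nu)\,2^{-K}\sum_E\det[C,D]_E\,\det[D,C]_E .$$

Indeed, both sides are linear in each column and symmetric in each pair $(C_i,D_i)$, and they agree when $C=D$.

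Take $C$ and $D$ to be the matrices of permutations $\sigma$ and $\pi$. The term indexed by $E$ equals $\operatorname{sgn}\sigma\operatorname{sgn}\pi$ if $\sigma(E)=\pi(E)$, and is zero otherwise. The first case occurs for a fraction $1/\binom K{|E|}$ of all pairs $(\sigma,\pi)$, and these fractions sum over $E$ to $K+1$. Thus the alternating weight

$$w\equiv\frac{2^K}{(K+1)(K!)^2}\sum_{\sigma,\pi}\operatorname{sgn}\sigma\operatorname{sgn}\pi\;f^*(x_{\sigma(1)},y_{\pi(1)};\dots;x_{\sigma(K)},y_{\pi(K)})$$

satisfies $w(\nu;\nu)=Q(\nu)$. It follows that $T$ and $w\prod_i\psi(z_i)$ have the same mean given the labels. ∎

### A.2. Proof of Theorem 3

Write $\gamma=K!\,\omega_1\cdots\omega_K\det(B'B)$. Apply Theorem 1 to the last $K$ units, and use $B'\chi=(B'B)g$. This gives

$$\mathbb E[w^\circ\mid\text{units }1,\dots,K]=\gamma\det(B'B)\,\det[g_l(x_i)]\,\det[g_l(y_i)].$$

Because $F_kg_l=1\{k=l\}$, Corollary 1 yields

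$$p^\circ(t)\equiv\mathbb E[\widetilde p(t)]=\gamma^2\prod_l(t-\theta_l).$$

We compute the first-order Hoeffding projection of $\widetilde p(\theta_k)$. The last $K$ positions contribute nothing, since the kernel has mean zero given those units.

For the first position, fix $(x_1,y_1,z_1)=(x,y,z)$ and condition on the labels of units $2,\dots,K$. The determinants have mean zero unless these labels are distinct. The product $\prod_{i\geq2}\{\theta_k-\varphi(z_i)\}$ has mean zero if one of them is $k$. In the $(K-1)!$ remaining cases, the means of the two determinants multiply to $g_k(x)g_k(y)$.

Summing over the $K$ positions gives

$$\gamma^2\prod_{l\ne k}(\theta_k-\theta_l)\;\tau_k(x,y)\{\theta_k-\varphi(z)\}.$$

After averaging over triples, the projection is therefore $-p^{\circ\prime}(\theta_k)\zeta_{nk}$, and

$$\widetilde p(\theta_k)=-p^{\circ\prime}(\theta_k)\,\frac1N\sum_n\zeta_{nk}+O_P(1/N).$$

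The coefficients of $\widetilde p$ are $\sqrt N$-consistent and the roots of $p^\circ$ are simple. The implicit function theorem gives the first claim.

For the second claim, the normalization of $\widehat v_k$ gives

$$\widehat\theta_k-\theta_k=\widehat v_k'(\widehat A_\varphi-\theta_k\widehat A)\widehat v_k.$$

Now $A_\varphi-\theta_kA=B\operatorname{diag}[\omega_l(\theta_l-\theta_k)]B'$ annihilates $v_k$. Replacing $\widehat v_k$ by $v_k$ thus changes the right-hand side by $O_P(1/N)$. What remains is $N^{-1}\sum_n\zeta_{nk}$. ∎

### A.3. Proofs of Lemma 1 and Theorem 4

*Lemma 1.* The runs end at bounded stopping times. If $\mu=0$, optional stopping shows that $Y_l$ has mean zero given the earlier runs and their signs. Each sign is then fair given the earlier ones, which proves (i).

For (ii), note that $\delta\to0$ and $\varepsilon/\delta\to0$. Let $J^*$ be the number of terms used, and let $X=\sum_{j\le J^*}\xi_j=\sum_lY_l$. Then

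$$\mathbb E[(\delta S-X)^2\mid\xi]=1-\sum_lY_l^2\le1.\tag{A.1}$$

Let $r_j$ be the sum of the current run just before $\xi_j$ is added. It is predictable and $|r_j|\le\delta$. We have

$$\sum_lY_l^2=\sum_{j\le J^*}\xi_j^2+2\sum_{j\le J^*}r_j\xi_j .$$

By Kolmogorov's inequality, the first term on the right is $J^*/J+o_P(1)$. The martingale part of the second has variance at most $4\delta^2J\,\mathbb E[\xi_1^2]\to0$. Its compensator is at most $2\delta|\mu|J^*/J$ in absolute value. Hence

$$\Big|\sum_lY_l^2-J^*/J\Big|\le2\delta|\mu|J^*/J+o_P(1).\tag{A.2}$$

If $J^*<J$, every run reached its threshold, so $\sum_lY_l^2\ge(1-\varepsilon/\delta)^2\to1$. Whether or not $J^*<J$, we conclude that

$$(1+2\delta|\mu|)\,J^*/J\ge1-o_P(1).\tag{A.3}$$

Suppose that $\mu$ is bounded. Then (A.3) gives $J^*/J\to1$, and (A.2) gives $\sum_lY_l^2\to1$, both in probability. So $\delta S=X+o_P(1)$ by (A.1). The unused terms have compensator $\mu(1-J^*/J)=o_P(1)$. Their martingale part has variance at most $\mathbb E[J-J^*]\,\mathbb E[\xi_1^2]\to0$. This proves the first claim.

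Suppose instead that $|\mu|\to\infty$. By (A.1) and Kolmogorov's inequality, $\delta S=\mu J^*/J+O_P(1)$. By (A.3),

$$|\mu|J^*/J\ge\frac{1-o_P(1)}{|\mu|^{-1}+2\delta}\to\infty .\qquad∎$$

*Theorem 4.* Given the batches that were set aside, the $\xi_j$ are independent and identically distributed. They have mean zero at $t=\theta_k$. Part (i) follows from Lemma 1(i), or from Proposition 1 when $J<1$.

For (ii), the Hoeffding decomposition gives

$$U_j(t)=p^\circ(t)+\frac1\ell\sum_{n\in\text{batch }j}h_{nt}+R_j(t).\tag{A.4}$$

Here $h_{nt}$ has mean zero and is a polynomial in $t$ with bounded coefficients. By Section A.2, $h_{n\theta_k}=-p^{\circ\prime}(\theta_k)\zeta_{nk}$. The remainders are centred, orthogonal to the linear terms and independent across batches. They have variance $O(\ell^{-2})$, uniformly in $t\in[0,1]$. Thus

$$\ell\,\mathbb E[U_j(t)^2]=\ell\,p^\circ(t)^2+\mathbb E[h_{nt}^2]+O(1/\ell).\tag{A.5}$$

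For large $N$ this is bounded away from zero uniformly in $t$, by the second term near the roots and by the first term elsewhere.

Since $|U_j|\le1$, the average defining $s(t)^2$ has relative variance at most $1/(\ell^2\,\mathbb E[U_j(t)^2])\to0$. Hence $s(t_N)^2/\mathbb E[U_j(t_N)^2]\to1$ in probability along any sequence $t_N$. Also, $\varepsilon\to0$ and $J\ell/N\to1$. Passing to almost surely convergent subsequences, we may apply Lemma 1(ii) conditionally, with

$$\mu=\sqrt J\,p^\circ(t_N)/s(t_N).$$

It suffices to consider two kinds of sequence.

First, let $\sqrt N(t_N-\theta_k)$ converge for some $k$. Then $\ell s(t_N)^2\to p^{\circ\prime}(\theta_k)^2\mathscr V_k$ in probability and $\mu$ is bounded. By (A.4), Lemma 1 and Theorem 3,

$$\delta S=\operatorname{sgn}\{p^{\circ\prime}(\theta_k)\}\,\frac{\sqrt N\,(t_N-\widehat\theta_k)}{\sqrt{\mathscr V_k}}+o_P(1).$$

The right-hand side has a normal limit, and the critical value for $\delta|S|$ tends to the normal one. The other $K-1$ Wald intervals exclude $t_N$ with probability tending to one. So the two sets agree on $t_N$ with probability tending to one.

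Second, let $\sqrt N\min_k|t_N-\theta_k|\to\infty$. The roots are simple, so $\sqrt N|p^\circ(t_N)|\to\infty$. By (A.5), $|\mu|$ is at least a constant times $\min\{\sqrt J,\sqrt N|p^\circ(t_N)|\}$ with probability tending to one. Both sets then exclude $t_N$ with probability tending to one. ∎

### A.4. Proof of Theorem 5

Let $b=P\chi$, $a=\mathbb E[b]$ and $Z_t=\mathbb E[(t-\theta)bb']=tA-A_\varphi$. The matrix $A=\mathbb E[bb']$ has finite trace and rank $r$. Write $\sigma_K(Z)$ for the sum of the principal $K\times K$ minors of $Z$. For a sequence $\lambda$, let $\sigma_K(\lambda)$ be its $K$th elementary symmetric function.

By the Cauchy–Binet formula,

$$w_\chi=\sum_{|E|=K}\det[\chi_E(x_i)]\,\det[\chi_E(y_i)],$$

where $\chi_E$ is the subvector indexed by $E$. The absolute values of the terms sum to at most one. Expand both determinants and use independence across units. Each complete unit contributes an entry of $Z_t$. The split pair $(x_K,y_{K+1})$ in (2.3) contributes an entry of $aa'$. Since $aa'$ has rank at most one, we obtain

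$$p_K(t)+s\,q_K(t)=K!\,\sigma_K(Z_t+s\,aa').\tag{A.6}$$

The leading coefficient of $p_K$ is $K!\,\sigma_K(A)>0$.

*Real roots and masses.* A polynomial is *stable* if it has no zero at which all variables have positive imaginary part. Partial differentiation, setting a variable to a real value, and locally uniform limits take stable polynomials to stable polynomials or to zero (Wagner 2011, Section 2).

Truncate $\chi$ to its first $d$ entries, with $d$ large. The polynomial

$$\det(u\,\mathrm I_d+tA-A_\varphi+s\,aa')$$

is stable in $(s,t,u)$, because the matrix is complex symmetric with positive-definite imaginary part. Its coefficient of $u^{d-K}$ is $\sigma_K(Z_t+s\,aa')$, which is therefore stable in $(s,t)$. Letting $d\to\infty$ shows that (A.6) is stable.

Setting $s=0$ shows that $p_K$ has only real roots. Moreover, $\operatorname{Im}(q_K/p_K)\le0$ when $\operatorname{Im}t>0$, as otherwise $s=-p_K/q_K$ would contradict stability. A real rational function with this property that vanishes at infinity has only simple real poles, with positive residues. This defines $\mu_K\ge0$.

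To locate the roots, let $b_i$ and $\theta^{(i)}$ be the values of $b$ and $\theta$ for unit $i$. Then

$$p_K(t)=\mathbb E\Big[\det[b_i'b_j]\prod_i(t-\theta^{(i)})\Big].$$

The Gram determinant is non-negative and has positive mean. So $p_K$ has no root above the essential supremum or below the essential infimum of $\theta$.

*Interlacing.* In dimension $d$, the stability argument applies with any real vector in place of $a$. Apply it at order $K+1$ to each of the $d$ unit vectors, and add the resulting ratios. The sum is $(d-K)\,\sigma_K(Z_t)/\sigma_{K+1}(Z_t)$. Letting $d\to\infty$ gives $\operatorname{Im}(p_K/p_{K+1})\le0$ when $\operatorname{Im}t>0$. After common roots are cancelled, all residues of this ratio are positive, so its zeros and poles alternate. This proves (i).

*Monotonicity.* Fix $t>1$. Then $Z_t$ is positive semidefinite, with finite trace and rank $r$. Let $\lambda_j>0$ be its non-zero eigenvalues and $\beta_j$ the corresponding orthonormal eigenvectors.

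The inner product $\langle f,g\rangle_t=\mathbb E[(t-\theta)fg]$ gives a norm equivalent to that of $L^2(G)$. For it, the functions $f_j=\beta_j'b/\sqrt{\lambda_j}$ form an orthonormal basis of $\mathcal L$. The vector $a$ is orthogonal to the null space of $Z_t$, and

$$\beta_j'a=\sqrt{\lambda_j}\,\langle f_j,(t-\theta)^{-1}\rangle_t .$$

Let $\lambda_{-j}$ be the sequence of eigenvalues with $\lambda_j$ removed. Evaluating (A.6) in the eigenbasis, and using $\sigma_K(\lambda)=\sigma_K(\lambda_{-j})+\lambda_j\sigma_{K-1}(\lambda_{-j})$, gives

$$\frac{q_K(t)}{p_K(t)}=\sum_j\frac{\lambda_j}{\lambda_j+\rho_{jK}}\,\langle f_j,(t-\theta)^{-1}\rangle_t^2,\qquad\rho_{jK}\equiv\frac{\sigma_K(\lambda_{-j})}{\sigma_{K-1}(\lambda_{-j})}.$$

By Newton's inequalities, $\rho_{jK}$ is non-increasing in $K$. The inequality $K\sigma_K\le\sigma_1\sigma_{K-1}$ gives $\rho_{jK}\le\operatorname{tr}(Z_t)/K$. If $r$ is finite, then $\rho_{jr}=0$.

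As $K\uparrow r$, the ratio $q_K/p_K$ therefore increases to the squared norm of the projection of $(t-\theta)^{-1}$ on $\mathcal L$. This limit is at most

$$\|(t-\theta)^{-1}\|_t^2=\mathbb E[(t-\theta)^{-1}],$$

with equality if and only if $(t-\theta)^{-1}\in\mathcal L$. This proves (iii). Multiplying by $t$ and letting $t\to\infty$ bounds the mass of $\mu_K$ by one, which completes (ii).

*Convergence.* For measures on $[0,1]$ with mass at most one, weak convergence is equivalent to convergence of $\int(t-u)^{-1}d\mu(u)$ for all $t>1$. So $\mu_K$ converges to the distribution of $\theta$ if and only if $(t-\theta)^{-1}\in\mathcal L$ for all $t>1$. This holds when $\mathcal L=L^2(G)$.

Conversely, suppose that it holds for every $\varphi$. Expanding in $1/t$ shows that $(P\varphi)^n\in\mathcal L$ for all $n\ge0$. Take $\varphi=\sum_is_i\varphi_i$, with $[0,1]$-valued $\varphi_i$ and small $s_i\ge0$, and compare coefficients. All products $\prod_iP\varphi_i$ then lie in $\mathcal L$. They span an algebra of bounded functions that contains the constants and generates the $\sigma$-field of $P$. By the monotone class theorem, this algebra is dense in $L^2(G)$. ∎
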